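# Closed faces and sparse extreme points in the Hamburger moment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability measures on the real line with a given sequence of power moments form a compact convex set $V$. We show that every closed face of $V$ is cut out by a support condition and one rate of contact of Stieltjes transforms along the imaginary axis. We then prove an ordering theorem: two closed faces with the same support are nested or disjoint. If the problem is indeterminate, the closed faces of full support form a tree of infinite depth. Indeed, Nevanlinna's parametrization maps the Stieltjes transforms of the solutions of any second Hamburger problem onto a closed face. In particular, every determinate probability measure yields an extreme point of $V$. Finally, every point of $V$ is either extreme or a barycenter of extreme points that have $o(r)$ support points in $[-r,r]$. This extends the theorems of Richter-Tchakaloff and Weizsäcker-Winkler to the full moment problem on any Borel subset of the line that carries more than one solution. Our explicit bound on the number of atoms has the optimal order for the densities $c\exp(-|t|^\alpha)$, $0<\alpha<1$.

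## 1. Introduction

Under finitely many moment constraints on Radon measures, the extreme points of the constraint set are finitely atomic and every feasible measure is a mixture of them [17]. Henrion, Kružík, and Weis [12] analyze these extreme points through the smallest face containing a point. They ask what faces can reveal under countably many constraints, and they point to the Hamburger moment problem, whose extreme points need not be atomic.

Let $V$ be the solution set of a Hamburger problem. In the indeterminate case, Nevanlinna parametrized $V$ by Pick functions [1], but his map is not affine. Naimark showed that $\mu$ is extreme if and only if the polynomials are dense in $L^1(\mu)$, see [1]. Glazman and Naiman found that real rational parameters give extreme points, which are therefore dense in $V$ [10, 5]. Berg and Christensen [6] studied further dense subsets. We know of no earlier description of the closed faces of $V$.

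Section 2 shows that a closed face can be separated from the other solutions with admissible support by entire functions of zero exponential type.

Section 3 contains the two main theorems. Let $F$ be a closed face, let $\nu\in F$, and let $\Delta_F(y)$ be the diameter of the set of values at $iy$ of the Stieltjes transforms of its members. Then
$$F=\{\eta\in V:\ \operatorname{supp}\eta\subset\operatorname{supp}F,\ \ \hat\eta(iy)-\hat\nu(iy)=O(\Delta_F(y))\text{ as }y\to+\infty\}.$$
Moreover, the closed faces with a given support that contain a given point form a chain. This is an analogue, for faces, of de Branges' ordering theorem for Hilbert spaces of entire functions [9]. The support is an arbitrary closed set, so the Stieltjes problem and moment problems on discrete sets are included.

Section 4 shows that the support alone does not determine a closed face. Every indeterminate problem has infinitely many levels of closed faces of full support, with a continuum of branches at each level.

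Section 5 treats integral representations and linear optimization. Although $V$ can have extreme points with analytic densities, they are not needed to represent any other solution. Extreme points with $o(r)$ atoms in $[-r,r]$ suffice.

Section 6 shows that the ordering theorem and the sparse representation fail in two variables, and it states what remains open.

### Contribution

For the full moment problem on the real line, this paper contributes:

- a description of every closed face by a support and a rate of contact (Theorem 3.5)
- an ordering theorem for closed faces (Theorem 3.6)
- a construction of closed faces and extreme points of any indeterminate problem from arbitrary moment sequences (Theorem 4.2)
- a representation of every non-extreme solution by sparse extreme points, with an explicit atom count (Theorem 5.2)
- a reduction of linear programs with all power moments prescribed to sparse measures, provided two feasible measures have finite cost (Corollary 5.4)

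## 2. Smallest faces and entire functions

We fix notation and construct the separating functions.

A *moment sequence* is the sequence $s=(s_n)_{n\ge0}$ of power moments of a Borel probability measure on $\mathbb R$. Its solution set $V=V_s$ is convex, and it is compact and metrizable in the weak topology induced by the bounded continuous functions $C_b$ [15]. The sequence is *determinate* if $V$ is a singleton.

A *face* of $V$ is a nonempty convex subset that contains both endpoints of a segment in $V$ whenever it contains an interior point of that segment. The *support* $\operatorname{supp}F$ of a face $F$ is the closure of the union of the supports of its members. For a closed set $E$, let $V(E)$ be the set of solutions supported in $E$.

We write $z=x+iy$ and
$$\hat\sigma(z):=\int\frac{d\sigma(t)}{t-z}\quad(y\neq0),\qquad \|g\|_\mu:=\int|g|\,d\mu .$$
Every finite signed measure $\sigma$ satisfies
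$$|\hat\sigma(z)|\le|\sigma|(\mathbb R)/|y|,\qquad \lim_{y\to\infty}(-iy)\hat\sigma(iy)=\sigma(\mathbb R).\tag{2.1}$$
An entire function is *real* if it is real on $\mathbb R$. It has *zero type* if it is $O(e^{\epsilon|z|})$ for every $\epsilon>0$.

By Alfsen's formula [12, Proposition 2.2], the smallest face containing $\mu$ is
$$F_V(\mu)=\{\nu\in V:\nu\le c\mu\text{ for some }c>0\}.$$
Thus $\mu$ is non-extreme if and only if some nonzero $h\in L^\infty(\mu)$ annihilates all polynomials, which is Naimark's criterion. Define
$$M_\mu(r):=\sup\{|p(z)|:\ |z|\le r,\ p\in\mathbb R[t],\ \|p\|_\mu\le1\}.$$
The next lemma is classical and goes back to an argument of M. Riesz, see [4]. We include a proof.

**Lemma 2.1.** *If $\mu\in V$ is not extreme, then $M_\mu$ is finite and $\log M_\mu(r)=o(r)$.*

*Proof.* Let $\sigma=h\mu\ne0$ annihilate the polynomials, with $h$ real and $|h|\le1$. Since $(p(t)-p(z))/(t-z)$ is a polynomial in $t$, we have $p\hat\sigma=\widehat{p\sigma}$.

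The function $\hat\sigma(z+i)$ is bounded by one in the upper half-plane and is not identically zero. Hence $w(t):=-\log|\hat\sigma(t+i)|\ge0$ satisfies $\int w(t)(1+t^2)^{-1}dt<\infty$. If $\|p\|_\mu\le1$, then $\log|p(t+i)|\le w(t)$, and therefore
$$\log^+|p(z+i)|\le\frac1\pi\int\frac{|y|\,w(t)}{|t-z|^2}\,dt,\qquad y\ne0 .$$
The area mean of $|y|/|t-z|^2$ over $|z|\le R$ is at most $6/R$ for $|t|\le2R$, and at most $4R/t^2$ otherwise. By subharmonicity there is an absolute constant $c$ such that
$$\max_{|z|\le R/2}\log^+|p(z+i)|\le cR\int\frac{w(t)\,dt}{R^2+t^2}=o(R).\qquad\square$$

**Definition 2.2.** For a closed face $F$, let $\mathcal C(F)$ be the set of real entire functions $G$ of zero type such that $G\ge0$ on $\operatorname{supp}F$,
$$\ell(G):=\sup_{\nu\in F}\int G\,d\nu<\infty,$$
and
$$G\cdot(\hat\nu-\hat\nu')=\widehat{G\nu}-\widehat{G\nu'}\qquad\text{for all }\nu,\nu'\in F.\tag{2.2}$$

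**Proposition 2.3 (Separation).** *Let $F$ be a closed face with more than one point, and let $\eta\in V(\operatorname{supp}F)\setminus F$. For all $\nu_0,\nu_1\in F$ and $N>0$ there is $G\in\mathcal C(F)$ with*
$$\int G\,d\eta>\ell(G)+N\Big|\int G\,d(\nu_1-\nu_0)\Big| .$$
*The left side may be infinite.*

*Proof.* Extend $\nu_0,\nu_1$ to a dense sequence $(\nu_j)_{j\ge0}$ in $F$ and put $\mu:=\sum_j2^{-j-1}\nu_j\in F$. Then $\operatorname{supp}\mu=\operatorname{supp}F$. The measure $\mu$ is not extreme, because $F_V(\mu)$ contains every $\nu_j$.

Choose $\lambda\in(0,1)$ with $(1-\lambda)/(4\lambda)\ge N$. As $F$ is a face, $\eta_\lambda:=(1-\lambda)\mu+\lambda\eta$ is not in $F$. So there are $f\in C_b$, which we may take nonnegative, and $c\in\mathbb R$ with
$$\sup_{\nu\in F}\int f\,d\nu\le c<\int f\,d\eta_\lambda .$$

We claim that $c-f$ lies in the $L^1(\mu)$-closure of the cone
$$L^1_+(\mu)+\Big\{p\in\mathbb R[t]:\int p\,d\mu=0\Big\}.$$
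Otherwise some $h\in L^\infty(\mu)$ is nonnegative on this cone and has $\int(c-f)h\,d\mu<0$. Then $h\ge0$, and after normalization $h\mu\in F_V(\mu)\subset F$. This contradicts the choice of $c$.

Hence there are polynomials $p_n$ with $\int p_n\,d\mu=c$ and $\|(f-p_n)^+\|_\mu\to0$. Their negative parts tend to zero in $L^1(\mu)$. Thus $\|p_n\|_\mu\to c$, and $\|p_n\|_{\nu_j}\to c$ for each $j$. By Lemma 2.1, a subsequence converges locally uniformly to a real entire function $G$ of zero type. We have $G\ge f$ almost everywhere with respect to $\mu$, hence everywhere on $\operatorname{supp}F$. Fatou's lemma gives $\int G\,d\nu_j\le c$, and lower semicontinuity gives $\ell(G)\le c$.

Identity (2.2) holds with $p_n$ in place of $G$. The kernel $1/(t-z)$ vanishes at infinity, and the measures $p_n\nu_j$ are bounded in total variation as $n\to\infty$. So (2.2) holds for $G$ and any two members of $(\nu_j)$. The measures $G\nu_j$ have mass at most $c$, so the same argument extends (2.2) to $F$ by density. Thus $G\in\mathcal C(F)$.

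Finally, $\int G\,d\eta_\lambda\ge\int f\,d\eta_\lambda>\ell(G)$, and so
$$\int G\,d\eta-\ell(G)>\frac{1-\lambda}{\lambda}\Big(\ell(G)-\int G\,d\mu\Big)\ge N\sum_{j=0,1}\Big(\ell(G)-\int G\,d\nu_j\Big).$$
The last sum is at least $|\int G\,d(\nu_1-\nu_0)|$. $\square$

## 3. Closed faces

The separating function $G$ need not be $\eta$-integrable. Section 3.1 shows that its integral is nevertheless controlled by growth along the imaginary axis. Section 3.2 applies this to faces.

### 3.1. Functions with a positive jump

A *Pick function* is an analytic map from the upper half-plane into its closure. We extend it to the lower half-plane by $g(\bar z)=\overline{g(z)}$. If $g$ is a Pick function with $|g(i)|=1$, then the Herglotz representations of $g$ and $-1/g$ give
$$\frac{|y|}{3(1+|z|^2)}\le|g(z)|\le\frac{3(1+|z|^2)}{|y|}.\tag{3.1}$$
For an entire function $H$ and $j\in\mathbb N$ we also have
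$$|H|\le c|y|^{-j}\text{ on }|z|=R\quad\Longrightarrow\quad|H|\le c(3/R)^j\text{ on }|z|\le R/2.\tag{3.2}$$
To see this, apply the maximum principle to $(z^2-R^2)^jH(z)$, using $|z^2-R^2|=2R|y|$ on the circle.

**Definition 3.1.** Let $\tau$ be a locally finite positive measure on $\mathbb R$, and let $\tau_R$ be its restriction to $[-R,R]$. An analytic function $\Phi$ on $\mathbb C\setminus\mathbb R$ is *admissible with jump $\tau$* if

1. for every $R>0$, the function $\Phi-\hat\tau_R$ extends analytically to $|z|<R$ and is real on $(-R,R)$,
2. for every $\epsilon>0$ there is $c_\epsilon$ with $|\Phi(z)|\le c_\epsilon e^{\epsilon|z|}/|y|$.

If $G\in\mathcal C(F)$, $\nu\in F$, and $\eta\in V(\operatorname{supp}F)$, then
$$\Phi:=\widehat{G\nu}+G\cdot(\hat\eta-\hat\nu)\quad\text{is admissible with jump }G\eta.\tag{3.3}$$
Condition (1) holds because $(G(t)-G(z))/(t-z)$ is entire in $z$. Condition (2) follows from (2.1).

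The following factorization adapts a device of Levin and Ostrovskii [13].

**Lemma 3.2.** *Every admissible $\Phi$ equals $Hg$, where $H$ is a real entire function of zero type and $g$ is a Pick function with $|g(i)|=1$.*

*Proof.* Approximate $\Phi-\hat\tau_{n+1}$ within $1/n$ on $|z|\le n$ by a real Taylor polynomial $q_n$. Move the mass of $\tau_{n+1}$ by sufficiently small distances to obtain a finitely atomic measure $\sigma_n$ with $|\hat\sigma_n-\hat\tau_{n+1}|\le1/(ny^2)$. The rational function $\Phi_n:=\hat\sigma_n+q_n$ then satisfies
$$|\Phi_n-\Phi|\le(1+y^{-2})/n,\qquad|z|\le n .$$

Let $t_1<\dots<t_k$ be the atoms of $\sigma_n$. On $(t_j,t_{j+1})$ the function $\Phi_n$ runs from $-\infty$ to $+\infty$, so it has a zero $u_j$ there. By interlacing,
$$g_n(z):=-c_n\prod_{j<k}(z-u_j)\Big/\prod_{j\le k}(z-t_j)$$
is a Pick function for $c_n>0$. Choose $c_n$ so that $|g_n(i)|=1$, and put $g_n:=1$ if $k=0$. Then $H_n:=\Phi_n/g_n$ is a real polynomial.

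By (3.1), $|H_n|\le c_R|y|^{-3}$ on $|z|=R$, uniformly in $n\ge R$. By (3.1) and (3.2), both $(g_n)$ and $(H_n)$ are normal families. Limits $g$ and $H$ along a common subsequence satisfy $\Phi=Hg$. Since $|H|\le3c_\epsilon e^{\epsilon|z|}(1+|z|^2)/y^2$, another application of (3.2) shows that $H$ has zero type. $\square$

The next lemma is a variant of the key lemma in de Branges' ordering theorem [9, Section 35].

**Lemma 3.3.** *Let $H_1,H_2$ be entire of zero type, and let $\min(|H_1|,|H_2|)$ be bounded on $|y|\ge1$. Then $H_1$ or $H_2$ is constant.*

*Proof.* Scale so that the bound is one, and suppose that neither function is constant. Let $\theta_j(t)$ be the angular measure of the part of the circle $|z|=t$ on which $|H_j|>1$. Put $\theta_j(t):=\infty$ if this part is the whole circle. The Carleman-Tsuji inequality [16, Theorem III.68] provides $r_0$ and $c$ such that, for large $r$,
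$$\log\log\max_{|z|=r}|H_j|\ge\pi\int_{r_0}^{r/2}\frac{dt}{t\,\theta_j(t)}-c .$$

Let $t\ge4$. The strip $|y|<1$ occupies an angle of at most $2\pi/t$. If both $\theta_j(t)$ are finite, their sum is at most $2\pi(1+1/t)$. If one is infinite, the other is at most $2\pi/t$. In both cases
$$\pi/\theta_1(t)+\pi/\theta_2(t)\ge2-2/t .$$
Hence $\log\max_{|z|=r}|H_1|\cdot\log\max_{|z|=r}|H_2|\ge c'r^2$ for some $c'>0$ and all large $r$. This contradicts zero type. $\square$

**Proposition 3.4.**

1. *If $\Phi$ is admissible with jump $\tau$, then $\limsup_{y\to+\infty}y|\Phi(iy)|\ge\tau(\mathbb R)$.*
2. *Let $\Phi_1,\Phi_2$ be admissible with jumps $\tau_1,\tau_2$, and let $\min(|\Phi_1|,|\Phi_2|)\le c/|y|$ on $\mathbb C\setminus\mathbb R$. Then $\liminf_{y\to+\infty}y|\Phi_j(iy)|\ge\tau_j(\mathbb R)$ for at least one $j$.*

*Proof.* Write $\Phi=Hg$ as in Lemma 3.2. We first show that
$$\liminf_{y\to+\infty}y|\Phi(iy)|\ge\tau(\mathbb R)\quad\text{if $H$ is a polynomial.}\tag{3.4}$$
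If $H$ is not constant, then the left side is infinite by (3.1). If $H$ is constant, then Stieltjes inversion shows that $\tau$ is $H$ times the Herglotz measure of $g$. For $H\le0$ this forces $\tau=0$. For $H>0$ it gives
$$y\operatorname{Im}\Phi(iy)\ge\int\frac{y^2\,d\tau(t)}{t^2+y^2}\longrightarrow\tau(\mathbb R).$$

(1) If the upper limit is finite, then $H$ is bounded on the imaginary axis by (3.1). An entire function of zero type that is bounded on a line is constant, so (3.4) applies.

(2) Write $\Phi_j=H_jg_j$. By (3.1), $\min(|H_1|,|H_2|)\le3c(1+|z|^2)$ for $|y|\ge1$. Apply Lemma 3.3 to the functions $(H_j(z)-H_j(0)-H_j'(0)z)/z^2$. It shows that some $H_j$ is a polynomial, so (3.4) applies. $\square$

### 3.2. Description and ordering of closed faces

For a closed face $F$ and $y>0$, let
$$\Delta_F(y):=\max\{|\hat\nu(iy)-\hat\nu'(iy)|:\nu,\nu'\in F\}.$$
If $F=V$ is indeterminate, this is the diameter of the Weyl disk at $iy$.

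**Theorem 3.5 (Support and rate of contact).** *Let $F$ be a closed face of $V$ and let $\nu\in F$. Then*
$$F=\{\eta\in V(\operatorname{supp}F):\ \hat\eta(iy)-\hat\nu(iy)=O(\Delta_F(y))\text{ as }y\to+\infty\}.$$

*Proof.* The inclusion "$\subset$" is clear. If $F$ is a singleton, the converse is the identity theorem. Otherwise, suppose that $\eta\in V(\operatorname{supp}F)\setminus F$ satisfies $|\hat\eta(iy)-\hat\nu(iy)|\le K\Delta_F(y)$ for some $K>0$ and all large $y$. For $G\in\mathcal C(F)$ put
$$\omega(G):=\ell(G)-\inf_{\nu'\in F}\int G\,d\nu' .$$

*Step 1: $\limsup_{y\to+\infty}y|G(iy)|\Delta_F(y)\le3\omega(G)$.* Fix $\epsilon>0$. By compactness of $F$, there is a continuous $\chi\colon\mathbb R\to[0,1]$ of compact support with $\int\chi G\,d\nu'>\ell(G)-\omega(G)-\epsilon$ for all $\nu'\in F$. Hence $\int(1-\chi)G\,d\nu'\le\omega(G)+\epsilon$.

The function $t\mapsto-iy/(t-iy)-1$ is bounded by one and tends to zero uniformly on $\operatorname{supp}\chi$. So, uniformly in $\nu'\in F$,
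$$\Big|-iy\,\widehat{G\nu'}(iy)-\int G\,d\nu'\Big|\le\omega(G)+\epsilon+o(1).$$
The claim follows from (2.2).

*Step 2: a bound for $\eta$.* Apply Proposition 3.4 (1) to (3.3). With (2.1) and Step 1, this gives
$$\int G\,d\eta\le\ell(G)+3K\omega(G)\qquad\text{for all }G\in\mathcal C(F).\tag{3.5}$$

*Step 3: there are $\nu_0,\nu_1\in F$ with $\omega(G)\le2|\int G\,d(\nu_1-\nu_0)|$ for all $G\in\mathcal C(F)$.* This is trivial if $\omega$ vanishes identically. Otherwise choose $G_0\in\mathcal C(F)$ and $\sigma_0=\nu_1-\nu_0$ with $\int G_0\,d\sigma_0\ge\omega(G_0)/2>0$.

If $\sigma$ is any difference of two members of $F$, then (2.1) and (2.2) give $\int G\,d\sigma=\lim(-iy)G(iy)\hat\sigma(iy)$. Consequently
$$\int G\,d\sigma\int G_0\,d\sigma_0=\int G\,d\sigma_0\int G_0\,d\sigma ,$$
and the claim follows by taking the supremum over $\sigma$.

Proposition 2.3, applied to these $\nu_0,\nu_1$ with $N=6K$, contradicts (3.5). $\square$

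Two rates could a priori be incomparable, each dominating the other along some sequence. The next theorem shows that faces cannot cross in this way.

**Theorem 3.6 (Ordering theorem).** *Let $F_1,F_2$ be closed faces of $V$ with a common point, and let $E:=\operatorname{supp}F_1\cap\operatorname{supp}F_2$. Then*
$$F_1\cap V(E)\subset F_2\qquad\text{or}\qquad F_2\cap V(E)\subset F_1 .$$
*In particular, two closed faces with the same support are nested or disjoint.*

*Proof.* Let $\nu\in F_1\cap F_2$. Suppose that $\eta_1\in F_1\setminus F_2$ and $\eta_2\in F_2\setminus F_1$ are both supported in $E$. Then each face has more than one point. Proposition 2.3 with $N=1$ gives $G_j\in\mathcal C(F_j)$ such that the numbers
$$c_{jk}:=\int G_j\,d\eta_k-\int G_j\,d\nu\in(-\infty,+\infty]$$
satisfy
$$c_{12}>|c_{11}|,\qquad c_{21}>|c_{22}|.\tag{3.6}$$

Put $a_{jk}:=G_j\cdot(\hat\eta_k-\hat\nu)$, so that
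$$a_{12}a_{21}=a_{11}a_{22}.$$
By (2.1) and (2.2), there is $c$ with $|a_{jj}|\le c/|y|$, and $y|a_{jj}(iy)|\to|c_{jj}|$ as $y\to+\infty$. It follows that $\min(|a_{12}|,|a_{21}|)\le c/|y|$.

By (3.3), the functions $\Phi_1:=\widehat{G_1\nu}+a_{12}$ and $\Phi_2:=\widehat{G_2\nu}+a_{21}$ are admissible with jumps $G_1\eta_2$ and $G_2\eta_1$.Since $|\widehat{G_j\nu}|\le|y|^{-1}\int G_j\,d\nu$, they satisfy the hypothesis of Proposition 3.4 (2). By symmetry we may assume that its conclusion holds for $\Phi_1$. We apply Proposition 3.4 (1) to $\Phi_2$. Together these give
$$\liminf_{y\to+\infty}y|a_{12}(iy)|\ge c_{12}>0,\qquad\limsup_{y\to+\infty}y|a_{21}(iy)|\ge c_{21}>0 .$$
Therefore
$$|c_{11}c_{22}|=\lim_{y\to+\infty}y^2|a_{12}(iy)a_{21}(iy)|\ge c_{12}c_{21},$$
which contradicts (3.6). $\square$

**Remark 3.7 (Summary).** A closed face of the probability simplex on a compact space is determined by its support. In the Hamburger problem, the closed faces through a given point need one further invariant, and for a fixed support its values are totally ordered. Every nonempty $V(E)$ is a closed face of $V$, so both theorems hold for the moment problem on any closed subset of the line.

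The idea of combining a product identity with Lemma 3.3 is due to de Branges [9]. His theorem concerns Hilbert spaces embedded isometrically in a common $L^2$ space. Here that structure is replaced by the positivity of the jumps.

## 4. Faces from Nevanlinna parameters

We construct many closed faces with the same support. Throughout this section $s$ is indeterminate.

We recall Nevanlinna's theorem in the normalization of [5]. Let $\mathcal P^*$ consist of the Pick functions and the constant $\infty$. There are real entire functions $A,B,C,D$ with $AD-BC=1$ such that
$$T_s(\varphi):=-\frac{A\varphi-C}{B\varphi-D}=-\frac AB-\frac1{B^2(\varphi+m_s)},\qquad m_s:=-\frac DB,\tag{4.1}$$
is a bijection from $\mathcal P^*$ onto $\{\hat\mu:\mu\in V_s\}$. The solution with parameter $c\in\mathbb R$ is supported on the zeros of $cB-D$. The solution with parameter $\infty$ is supported on the zeros of $B$. The orthonormal polynomials $P_n$ satisfy
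$$k(z,\zeta):=\sum_nP_n(z)P_n(\zeta)=\frac{B(z)D(\zeta)-B(\zeta)D(z)}{z-\zeta}.$$
In particular $k(z,\bar z)=|B(z)|^2\operatorname{Im}m_s(z)/y$, so $m_s$ is a Pick function. It also follows that $|B(iy)|$ grows faster than every power of $y$.

A function $g$ has a *real expansion* if $g(iy)$ is asymptotic, as $y\to+\infty$, to a series $\sum_{j\ge j_0}b_j(iy)^{-j}$ with $j_0\in\mathbb Z$ and real $b_j$. It is *flat* if this series is zero. By the Hamburger-Nevanlinna theorem [1, Section 3.2], a Pick function is the Stieltjes transform of a member of $V_{s'}$ if and only if it has the expansion $-\sum_{j\ge0}s'_j(iy)^{-j-1}$.

Stieltjes transforms of positive measures are Pick functions, so the maps (4.1) can be composed. For a finite, possibly empty, word $w=s^1\cdots s^n$ of indeterminate moment sequences, let
$$T_w:=T_s\circ T_{s^1}\circ\dots\circ T_{s^n},\qquad F_w:=\{\mu\in V:\hat\mu\in T_w(\mathcal P^*)\}.$$
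For an arbitrary moment sequence $s'$, let
$$F_w(s'):=\{\mu\in V:\hat\mu=T_w(\hat\rho)\text{ for some }\rho\in V_{s'}\}.$$
Then $F_\emptyset=V$, and $F_w(s')=F_{ws'}$ if $s'$ is indeterminate.

**Lemma 4.1.** *For each word $w$ we have $T_w(\varphi)=\alpha-\beta/(\varphi+m)$, where $\alpha,\beta,m$ are analytic on $\mathbb C\setminus\mathbb R$ and independent of $\varphi$. The function $\beta$ has no zeros. The function $m$ is a Pick function with $\operatorname{Im}m(i)>0$ that has no real expansion.*

*Proof.* For fixed $z$ with $y>0$, the map $T_w$ acts as a Möbius transformation. It is finite on the closed upper half-plane and at $\infty$. So its pole $-m(z)$ lies in the open lower half-plane. This proves everything except the absence of a real expansion.

Consider first the empty word, where $m=m_s$. Let $(S,\kappa)$ be $(B,D)$, or $(cB-D,B)$ with $c\in\mathbb R$. Let $\mu$ be the solution with parameter $\infty$ or $c$, respectively. At the zeros $t$ of $S$ we have $k(z,t)=S(z)\kappa(t)/(z-t)$. Parseval's identity and dominated convergence give
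$$\frac{k(iy,-iy)}{|S(iy)|^2}=\int\frac{\kappa(t)^2\,d\mu(t)}{t^2+y^2}\longrightarrow0 .$$
The left side is $\operatorname{Im}g(iy)/y$ for the Pick function $g=m_s$ or $g=-1/(m_s+c)$, respectively. Hence these functions are $o(y)$ at $iy$. A real expansion of $m_s$ would therefore have the form $-c+O(1/y)$ with $c$ real. This contradicts $1/(m_s(iy)+c)=o(y)$.

Now let $w=vs'$, let $\tilde m$ belong to the word $v$, and let $A',B'$ belong to $s'$. The pole is determined by $T_{s'}(-m)=-\tilde m$, that is,
$$m_{s'}-m=\frac1{B'^2\,(\tilde m-A'/B')}.$$
Here $\tilde m-A'/B'$ is a nonzero Pick function. By (3.1) and the growth of $B'$, the right side is flat. Since $m_{s'}$ has no real expansion, neither has $m$. $\square$

**Theorem 4.2.** *Let $s$ be indeterminate. For every word $w$ and every moment sequence $s'$, the set $F_w(s')$ is a closed face of $V$. For fixed $w$, distinct sequences $s'$ give disjoint faces. Moreover:*

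1. *If $s'$ is determinate, then $F_w(s')$ consists of one extreme point of $V$.*
2. *If $s'$ is indeterminate, then $\operatorname{supp}F_w(s')=\mathbb R$.*

*Proof.* The set $F_w(s')$ is a continuous image of the compact set $V_{s'}$, so it is closed. Disjointness follows from the injectivity of $T_w$. By induction on the length of $w$, we may assume that $F_w$ is a face of $V$. It then suffices to show that $F_w(s')$ is a face of $F_w$.

By Lemma 4.1, the function $\psi:=-1/(\varphi+m)$ depends affinely on the measure in $F_w$ with parameter $\varphi$. If $\varphi\ne\infty$, then (3.1) shows that $\psi(iy)$ and $1/\psi(iy)$ are $O(y)$.

*Convexity.* Let $\varphi_1,\varphi_2$ be parameters of members of $F_w(s')$. Then $\psi_1-\psi_2=\psi_1\psi_2(\varphi_1-\varphi_2)$ is flat. Let $\psi$ be a convex combination of $\psi_1$ and $\psi_2$. Its parameter $\varphi$ is finite, and $\varphi-\varphi_1=1/\psi_1-1/\psi$ is flat. By the Hamburger-Nevanlinna theorem, the corresponding measure lies in $F_w(s')$.

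*Face property.* It suffices to treat midpoints. Let $\varphi=\hat\rho$ with $\rho\in V_{s'}$, and let $\psi=(\psi_1+\psi_2)/2$ with parameters $\varphi_1,\varphi_2\in\mathcal P^*$. Write $\psi_1=(1+u)\psi$ and $\psi_2=(1-u)\psi$.

For every Pick function $g$, the kernel
$$N_g(z,\zeta):=\frac{g(z)-\overline{g(\zeta)}}{z-\bar\zeta}$$
is positive semidefinite on $\mathbb C\setminus\mathbb R$. Abbreviate $[g](z,\zeta):=g(z)\overline{g(\zeta)}$. Then $N_\psi=[\psi](N_\varphi+N_m)$. Likewise $N_{\psi_j}\succeq[\psi_j]N_m$, which also holds for $\varphi_j=\infty$. Averaging over $j$ gives
$$[\psi](N_\varphi+N_m)\succeq[\psi](1+[u])N_m,\qquad\text{hence}\qquad N_\varphi\succeq[u]N_m .$$

The reproducing kernel space of $N_\varphi$ is $\{\widehat{g\rho}:g\in L^2(\rho)\}$. By Aronszajn's inclusion theorem [2], it contains the space of the smaller kernel $[u]N_m$. In particular it contains $u\,N_m(\cdot,\mp i)$. So there are $g_\pm\in L^2(\rho)$ with
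$$u(z)\big(m(z)-m(\pm i)\big)=(z\mp i)\,\widehat{g_\pm\rho}(z).$$

The measures $g_\pm\rho$ have moments of all orders. Thus each right side has one asymptotic series in powers of $1/(iy)$, valid both as $y\to+\infty$ and as $y\to-\infty$. Since $m(i)\ne m(-i)$, the same is true of $u$ and $um$. These two functions are symmetric under complex conjugation, so their series have real coefficients.

If $u$ were not flat, then $m=(um)/u$ would have a real expansion, contrary to Lemma 4.1. Hence $u$ is flat. It follows that $\varphi_1\neq\infty$, and that $\varphi_1-\varphi=u/((1+u)\psi)$ is flat. The same holds for $\varphi_2$. By the Hamburger-Nevanlinna theorem, both endpoints lie in $F_w(s')$.

Assertion (1) is now immediate. For (2), evaluate $T_{ws'}$ at the constant $i$. In the upper half-plane the result is $(ai+b)/(ci+d)$, with real entire $a,b,c,d$ and $ad-bc=1$. The corresponding measure has the positive density $1/(\pi(c^2+d^2))$. $\square$

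**Example 4.3 (Analytic extreme points).** Let $\gamma$ be a Gaussian density. Its Stieltjes transform continues from the upper half-plane to an entire function $\varphi$. By Theorem 4.2 (1), the positive real analytic density
$$\gamma(t)\,|B(t)\varphi(t)-D(t)|^{-2}$$
defines an extreme point of $V$, for every indeterminate $s$.

**Remark 4.4 (Summary).** By Theorem 3.6, the closed faces of full support form a tree with root $V$: those containing any given one form a chain. The faces $F_w$ show that this tree has infinite depth, and each $F_w$ contains a continuum of disjoint faces $F_{ws'}$. For the empty word and finitely atomic $\rho$, Theorem 4.2 (1) belongs to the known case of rational parameters [10].

## 5. Sparse extreme points

We call a measure *sparse* if its support has $o(r)$ points in $[-r,r]$ as $r\to\infty$. Section 5.1 represents the non-extreme solutions by sparse extreme points. Section 5.2 applies this to linear programs.

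### 5.1. Integral representation

Richter's theorem [15, Theorem 1.24] concerns a finite measure on a measurable space and a $d$-dimensional space of integrable functions. It states that some positive measure with at most $d$ atoms gives these functions the same integrals. We need a stable version. Its proof uses a maximal volume argument, as in the quantitative Steinitz theorem [3].

**Lemma 5.1.** *Let $\rho$ be a finite measure on a Borel set $X\subset\mathbb R$, and let $U$ be a space of real $\rho$-integrable Borel functions with $\dim U\le d$. There is a positive measure $\rho'$ consisting of at most $2d$ atoms in $X$ such that*
$$\int u\,d\rho'=\int u\,d\rho\quad\text{and}\quad\|u\|_\rho\le2d^2\|u\|_{\rho'}\qquad\text{for all }u\in U.$$

*Proof.* After removing a null set from $X$, we may assume that $\|\cdot\|_\rho$ is a norm on $U$. We may also assume that $\dim U=d\ge1$. Let $a(t)$ be the norm of evaluation at $t$. An Auerbach basis $(u_j)$ of $U$ gives $a\le\sum_j|u_j|$, so $\int a\,d\rho\le d$.

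For $a(t)>0$, let $e_t\in U^*$ be evaluation at $t$ divided by $a(t)$. These functionals span $U^*$. Choose $t_1,\dots,t_d$ for which $|\det(e_{t_1},\dots,e_{t_d})|$ is at least half its supremum. Cramer's rule gives $|u(t)|\le2a(t)\sum_j|e_{t_j}(u)|$. Hence
$$\|u\|_\rho\le2d^2\|u\|_{\rho_1},\qquad\rho_1:=\frac1d\sum_j\frac{\delta_{t_j}}{a(t_j)} .$$

Integration against $\rho_1$ has norm at most one on $U$. By the Hahn-Banach theorem, it agrees there with integration against $h\rho$ for some $|h|\le1$. Richter's theorem replaces $(1-h)\rho$ by a measure $\rho_2$ with at most $d$ atoms. Put $\rho':=\rho_1+\rho_2$. $\square$

**Theorem 5.2.** *Let $\mu\in V$ be non-extreme. Let $S$ be the set of $\nu\in V$ whose support has at most*
$$\max\{128,\ 32\log M_\mu(3r)\}\tag{5.1}$$
*points in $(-r,r)$, for every $r>0$. Then every member of $S$ is sparse, and there is a Borel probability measure $\Pi$ on $S\cap\operatorname{ext}V$ such that*
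$$\mu(X)=\int\nu(X)\,d\Pi(\nu)\qquad\text{for every Borel set }X\subset\mathbb R .$$

*Proof.* Sparsity follows from Lemma 2.1. The main task is the following claim: if $f\in C_b$ is not in the $L^1(\mu)$-closure of $\mathbb R[t]$, then some $\nu\in S$ has $\int f\,d\nu=\int f\,d\mu$.

*Step 1: local approximation.* Let $Y:=\mathbb R[t]+\mathbb Rf$. Choose $f_0\in f+\mathbb R[t]$ whose $L^1(\mu)$-norm is at most twice its distance from $\mathbb R[t]$. Then every $v=p+af_0\in Y$ satisfies $\|p\|_\mu\le3\|v\|_\mu$.

For $n\ge4$, let $X_n$ consist of those $t$ for which $n$ is the least integer $\ge4$ with $\log M_\mu(3|t|)\le2^n$. These Borel sets partition $\mathbb R$. Let $U_n$ be spanned by $f_0$ and the polynomials of degree at most $2^{n+1}$, so that $\dim U_n\le2^{n+2}$.

Truncate $p$ at degree $2^{n+1}$ and use Cauchy's estimates on the circle of radius $3|t|$. For each $v\in Y$ this gives $u\in U_n$ with
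$$\sup_{X_n}|v-u|\le\tfrac32\,e^{2^n}3^{-2^{n+1}}\|v\|_\mu\le\epsilon_n\|v\|_\mu,\qquad\epsilon_n:=2\cdot3^{-2^n}.\tag{5.2}$$

Put $K_n:=2^{2n+5}$, $L_3:=1$, and $L_n:=4K_nL_{n-1}$. Then $\epsilon_4L_4=(2/3)^{16}$, and the ratio $\epsilon_{n+1}L_{n+1}/(\epsilon_nL_n)=2^{2n+9}3^{-2^n}$ is less than one for $n\ge4$. So $\epsilon_nL_n\le1/2$ for all $n\ge4$.

*Step 2: successive discretization.* Starting from $\mu_3:=\mu$, we construct probability measures $\mu_n$ with
$$\int v\,d\mu_n=\int v\,d\mu,\qquad\|v\|_\mu\le L_n\|v\|_{\mu_n}\qquad(v\in Y).\tag{5.3}$$

Given $\mu_{n-1}$, apply Lemma 5.1 to $\rho:=\mu_{n-1}|_{X_n}$ and $U_n$. Put $\mu':=\mu_{n-1}-\rho+\rho'$. The measures $\rho$ and $\rho'$ have the same mass, which is at most one. By (5.2),
$$\|v\|_\mu\le L_{n-1}\|v\|_{\mu_{n-1}}\le L_{n-1}K_n\big(\|v\|_{\mu'}+2\epsilon_n\|v\|_\mu\big).$$
Absorbing the last term gives $\|v\|_\mu\le\frac12L_n\|v\|_{\mu'}$. Using (5.2) again,
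$$\Big|\int v\,d(\mu_{n-1}-\mu')\Big|\le2\epsilon_n\|v\|_\mu\le\tfrac12\|v\|_{\mu'} .$$
By the Hahn-Banach theorem, this functional on $Y$ is integration against $h\mu'$ for some $|h|\le1/2$. The measure $\mu_n:=(1+h)\mu'$ satisfies (5.3).

*Step 3: the limit.* Let $Z_n\subset X_n$ be the set of atoms of $\rho'$ at stage $n$, so that $|Z_n|\le2^{n+3}$. Later stages change only their weights. Let $Z:=\bigcup_nZ_n$.

If $r\in X_n$, then $[-r,r]\subset X_4\cup\dots\cup X_n$, so $Z$ has fewer than $2^{n+4}$ points in $[-r,r]$. For $n>4$ this is less than $32\log M_\mu(3r)$. For $n=4$ there are at most $128$ points. In particular, $Z$ is closed.

Any weak limit point $\nu$ of $(\mu_n)$ in the compact set $V$ is supported in $Z$, and it has $\int f\,d\nu=\int f\,d\mu$. This proves the claim.

*Step 4: the representation.* The set $S$ is closed, because the number of support points in an open interval is lower semicontinuous. By Naimark's criterion, the functions $f$ excluded from the claim form a proper linear subspace of $C_b$. Its complement is uniformly dense, so
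$$\min_{\nu\in S}\int f\,d\nu\le\int f\,d\mu\qquad\text{for all }f\in C_b .$$
Thus $\mu$ lies in the closed convex hull $K$ of $S$.

Milman's theorem gives $\operatorname{ext}K\subset S$. If a member of $S$ is the midpoint of two solutions, then both lie in $S$, since their supports are no larger. Hence $\operatorname{ext}K\subset S\cap\operatorname{ext}V$. By Choquet's theorem [14], $\mu$ is the barycenter of a probability measure $\Pi$ on $\operatorname{ext}K$. The barycenter formula extends from $C_b$ to Borel sets by the monotone class theorem. $\square$

**Example 5.3 (The order is optimal).** Let $d\mu=c\,e^{-|t|^\alpha}dt$ with $0<\alpha<1$, and let $\|p\|_\mu\le1$. Bound $\log|p|$ by its Poisson integral, and apply Jensen's inequality to $\log(|p|e^{-|t|^\alpha})$. This gives $|p(z)|\le c_1e^{c_1|z|^\alpha}/|y|$. By (3.2), $\log M_\mu(r)=O(r^\alpha)$. The closure of the polynomials in $L^1(\mu)$ thus consists of entire functions. So $\mu$ is not extreme, and (5.1) is $O(r^\alpha)$.

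No solution $\nu$ has only $o(r^\alpha)$ support points in $[-r,r]$. Otherwise consider the products
$$G_\pm(z):=z\prod_{\lambda\in\operatorname{supp}\nu\setminus\{0\}}(1\pm z^2/\lambda^2),$$
which satisfy $\log^+|G_\pm(z)|=o(|z|^\alpha)$. The function $G_+^2$ is $\mu$-integrable, and its series in $t^2$ dominates that of $G_-^2$ coefficientwise. Termwise integration is therefore justified for both $\mu$ and $\nu$. It yields the contradiction $0=\int G_-^2\,d\nu=\int G_-^2\,d\mu>0$.

### 5.2. Linear programs with all power moments prescribed

Let $X\subset\mathbb R$ be a Borel set, let $\mathbf p\colon X\to\mathbb R^d$ be Borel, and let $Q\subset\mathbb R^d$ be convex. Let $W$ be the set of $\mu\in V$ such that $\mu(X)=1$, the map $\mathbf p$ is $\mu$-integrable, and $\int\mathbf p\,d\mu\in Q$.

Let $W_{\mathrm{a.i.}}$ consist of the members of $W$ that are convex combinations of sparse extreme points $\nu_1,\dots,\nu_k$ of $V$ whose vectors $\int\mathbf p\,d\nu_j$ are affinely independent. In particular, $k\le d+1$.

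**Corollary 5.4.**

1. *If two distinct solutions are concentrated on $X$, then some sparse extreme point of $V$ is concentrated on $X$.*
2. *Let $f\colon X\to(-\infty,+\infty]$ be Borel and bounded below. If $\int f\,d\mu$ is finite for at least two $\mu\in W$, then*
$$\inf_{\mu\in W}\int f\,d\mu=\inf_{\mu\in W_{\mathrm{a.i.}}}\int f\,d\mu .$$
3. *Every extreme point of $W$ is sparse or is an extreme point of $V$.*

*Proof.* (1) Apply Theorem 5.2 to the midpoint of the two solutions.

(2) Every $\mu\in W$ of finite cost can be mixed with a small amount of a second one. So it suffices to compare with measures $\mu\in W$ of finite cost that are not extreme in $V$.

Let $\Pi$ represent such a $\mu$ as in Theorem 5.2. It is concentrated on the Borel set $\Omega$ of those $\nu\in S\cap\operatorname{ext}V$ that are concentrated on $X$ and integrate $\mathbf p$ and $f$.

By [12, Theorem 4.21], the infimum of a measurable cost that is bounded below, under finitely many moment equations on any measurable space, equals the infimum over finitely atomic probability measures with affinely independent constraint vectors. Apply this on $\Omega$, with cost $\nu\mapsto\int f\,d\nu$, constraint $\nu\mapsto\int\mathbf p\,d\nu$, and prescribed value $\int\mathbf p\,d\mu$. The measure $\Pi$ is feasible and has cost $\int f\,d\mu$, which proves the claim.

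(3) Let $\mu\in\operatorname{ext}W$ be non-extreme in $V$. The solutions that are concentrated on $X$ and integrate $\mathbf p$ form a face of $V$. The injectivity criterion [12, Theorem 2.6] therefore shows that $\nu\mapsto\int\mathbf p\,d\nu$ is injective on $F_V(\mu)$. This face is thus finite-dimensional, and hence closed. A closed face carries every representing measure of its points, so it carries $\Pi$. In finite dimensions, the barycenter of $\Pi$ is a finite convex combination of members of $S$. So $\mu$ is sparse. $\square$

**Remark 5.5 (Summary).** On the line, uniqueness of the solution is the only obstruction to a Richter-Tchakaloff theorem for all power moments. Lebesgue measure on $[0,1]$ shows that this obstruction occurs.

The closest earlier result known to us is de Branges' lemma [8], used for the moment problem by Borichev and Sodin [7]. It gives discrete support for extreme *signed* measures that annihilate the polynomials. Theorem 5.2 concerns positive measures that each have the prescribed moments. Convex combinations in terms of a Nevanlinna-type parameter were studied by Golinskii [11] in the related setting of model spaces.

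## 6. Conclusion

For the Hamburger problem, the results above answer the question in [12] in two ways. A closed face is determined by one of its points, its support, and a rate of contact at infinity, and these faces obey an ordering theorem. In addition, the finite atomic theory survives at every non-extreme solution, with $\log M_\mu$ in the role of the number of constraints.

Theorems 3.6 and 5.2 are specific to one variable. Let $s$ be indeterminate, and consider the planar moments $(s_js_k)$. Let $F$ be a proper closed face of $V_s$ of full support, as in Theorem 4.2. Requiring either the first or the second marginal to lie in $F$ gives two closed faces with support $\mathbb R^2$. Product measures show that these faces meet and are not nested. Likewise, the product of Lebesgue measure on $[0,1]$ with a non-extreme member of $V_s$ is non-extreme, yet no measure with its moments has an atom.

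We have not determined which pairs of a support and a rate occur in Theorem 3.5 for a given moment sequence. The faces $F_w$ have linear fractional parametrizations by $\mathcal P^*$. It is natural to ask whether every closed face of full support with more than one point has one.

## References

[1] N. I. Akhiezer, *The Classical Moment Problem and Some Related Questions in Analysis*, Oliver and Boyd, 1965.

[2] N. Aronszajn, Theory of reproducing kernels, *Trans. Amer. Math. Soc.* 68 (1950), 337–404.

[3] I. Bárány, M. Katchalski, and J. Pach, Quantitative Helly-type theorems, *Proc. Amer. Math. Soc.* 86 (1982), 109–114.

[4] C. Berg, Moment problems and polynomial approximation, *Ann. Fac. Sci. Toulouse Math.* (6), special issue Stieltjes (1996), 9–32.

[5] C. Berg, Indeterminate moment problems and the theory of entire functions, *J. Comput. Appl. Math.* 65 (1995), 27–55.

[6] C. Berg and J. P. R. Christensen, Density questions in the classical theory of moments, *Ann. Inst. Fourier* 31 (1981), no. 3, 99–114.

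[7] A. Borichev and M. Sodin, The Hamburger moment problem and weighted polynomial approximation on discrete subsets of the real line, *J. Anal. Math.* 76 (1998), 219–264.

[8] L. de Branges, The Bernstein problem, *Proc. Amer. Math. Soc.* 10 (1959), 825–832.

[9] L. de Branges, *Hilbert Spaces of Entire Functions*, Prentice-Hall, 1968.

[10] I. M. Glazman and P. B. Naiman, On the convex hull of orthogonal spectral functions, *Dokl. Akad. Nauk SSSR* 102 (1955), 445–448.

[11] L. Golinskii, On extreme points of measures which implement an isometric embedding of model spaces, preprint.

[12] D. Henrion, M. Kružík, and S. Weis, Extreme points and faces in the moment problem, arXiv:2606.21391 (2026).

[13] B. Ya. Levin and I. V. Ostrovskii, On the dependence of the growth of an entire function on the distribution of the zeros of its derivatives, *Sibirsk. Mat. Zh.* 1 (1960), 427–455.

[14] R. R. Phelps, *Lectures on Choquet's Theorem*, 2nd ed., Springer, 2001.

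[15] K. Schmüdgen, *The Moment Problem*, Springer, 2017.

[16] M. Tsuji, *Potential Theory in Modern Function Theory*, Maruzen, 1959.

[17] H. von Weizsäcker and G. Winkler, Integral representation in the set of solutions of a generalized moment problem, *Math. Ann.* 246 (1979), 23–32; G. Winkler, Extreme points of moment sets, *Math. Oper. Res.* 13 (1988), 581–587.
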